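# What Turn-Level Hints Are Worth: Minimax Regret for Stateful Tasks with Outcome Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent working on a multi-turn task can consult an imperfect hint at every turn, but learns the outcome only at the end. Luan et al. (2026) analyzed this feedback when rewards add up over turns, no decision affects later turns, and the comparator never changes its action. We remove all three restrictions. Tasks may be arbitrary history-dependent environments with pass/fail outcomes, and the comparator is the best of $N$ turn-dependent policies.

Suppose the hints have error $\varepsilon$. Give each trajectory the weight $\prod_t(1-g_t/\varepsilon)_+$, where $g_t$ is the predicted disadvantage of its $t$-th action. We show that these weights determine the minimax regret, for every hint model, every number of tasks, and every policy class closed under handing control to the hints. The bounds match up to logarithmic factors and a slight inflation of $\varepsilon$, with no further loss in the task length or the number of actions. As a consequence, hints whose error is twice their margin reduce the sample complexity from exponential to quasi-polynomial, and no further.

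For small classes, we also prove regret $32\sqrt{NV}$ in arbitrary stateful tasks, where $V$ is a known budget on the squared prediction error. This is optimal up to a constant.

## 1 Introduction

A coding agent built on a large language model (LLM) works on a task for many turns before a test suite decides whether it has succeeded. At each turn, a controller may choose among $K$ steering interventions. Activation probes and process reward models can score these interventions immediately. Such *hints* are cheap but may be wrong, whereas the outcome is reliable but arrives once per task.

Luan et al. (2026) formalized the problem of combining the two signals. They obtain regret $\mathcal O(\sqrt{KV}+KL\log(1+T/(KL)))$ against the best fixed intervention, where $V$ is a cumulative squared hint error, $L$ bounds the task length, and $T$ counts turns. In their model, all turn-level rewards and hints are fixed in advance, and the outcome is the sum of the selected rewards.

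The agents that motivate this model differ from it in three ways. First, tasks are stateful: an intervention changes the repository and the context, and hence all later hints. Second, passing the tests is not a sum of turn-level rewards. Third, as Luan et al. themselves argue, the right intervention varies across tasks and turns, so the natural comparator reacts to the history.

Existing tools do not say what hints are worth in this setting. Ignoring the hints gives regret $\mathcal O(\sqrt{K^LB\log N})$ over $B$ tasks. Following them gives regret $\varepsilon B$. One might instead discard the trajectories whose predicted disadvantage exceeds $\varepsilon$ and learn among the rest, but Section 5 shows that this can cause linear regret. This leads to our question:

*When decisions change the rest of a task and only its outcome is observed, what is the smallest regret that imperfect turn-level hints make possible?*

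**Contributions.**
(i) We characterize the minimax regret (Theorem 4.4). Weight each trajectory by $\prod_t(1-g_t/\varepsilon)_+$. Let $Z_\varepsilon(\alpha)$ be the largest total weight that the class can generate in one deterministic task, counting only trajectories that leave the hints and have weight above $\alpha$. Then the minimax regret is
$$
\min_{\alpha\in[0,1]}\Big\{\varepsilon\alpha B+\sqrt{B\,Z_\varepsilon(\alpha)}\Big\},
$$
up to a factor $\sqrt{\log N}\,\mathrm{polylog}\,B$ and a factor $1+1/\log B$ in $\varepsilon$. The upper bound allows adversarially changing tasks. The lower bound holds for identically distributed tasks with binary outcomes.

(ii) For small classes, we show that statefulness costs only a constant (Theorem 4.2). The bound $32\sqrt{NV}$ has no additive term, so it also improves the tuned guarantee of Luan et al. in their own model.

(iii) We evaluate the formula for hints with a margin (Section 5). If the error is twice the margin, the number of tasks needed for average regret $\delta$ grows as $(KL)^{\Theta(\log(\varepsilon/\delta))}$.

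## 2 Related Work

**Bandits with Hints.** Regret bounds in terms of prediction error appear in Rakhlin and Sridharan (2013) and Wei and Luo (2018). The closest work is Luan et al. (2026). Their estimator uses the probability of keeping one action throughout a task, and their formula for it requires hints that do not depend on the learner's actions. Wei et al. (2020) study contextual bandits with loss predictors. They replace actions that look much worse than the recommended one by that action, which is the one-turn ancestor of our handover.

We borrow several other ideas. Truncating unlikely actions appears in Allen-Zhu et al. (2018). Biasing play so that a gain cancels a variance term appears in Bubeck et al. (2019). Our geometrically growing handover probabilities follow randomized ski rental (Karlin et al., 1994).

**Agnostic Policy Learning.** Importance sampling learns a policy class from order $K^L\log N$ trajectories (Kearns et al., 1999), and exponential dependence is unavoidable in general (Krishnamurthy et al., 2016). It persists in the minimax regret under adversarial transitions (Wang et al., 2026). Jia et al. (2023) introduce the spanning capacity, which counts the state-action pairs that a class can reach in a deterministic environment. Our $Z_\varepsilon$ is a weighted analogue for trajectories. Foster et al. (2022) give a general variational description of adversarial decision making, whereas we obtain an explicit formula in terms of the hints.

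**Imperfect Value Advice and Process Rewards.** Feng et al. (2019) and Golowich and Moitra (2022) use an approximate model or $Q$-function to reduce the state-action pairs that must be explored in a tabular MDP. Chen et al. (2025) learn from outcome rewards under function approximation and coverage assumptions. Li et al. (2026) determine when outcome feedback overtakes a biased process reward model on explicit task families with additive rewards. We assume no Markov structure, additivity, realizability, or coverage.

## 3 Problem Formulation

We describe the interaction informally and then define tasks, hint error, and regret.

### 3.1 Steering in Stateful Tasks

**Hint observation.** At each turn the learner sees a new observation and a score for each of the $K$ interventions, which we call actions. Scores may depend on everything that has happened in the task.

**Action and transition.** The learner selects an action. The task then continues or ends, at random and depending on the whole history.

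**Outcome feedback.** When the task ends, the learner receives one number, such as a pass/fail bit.

### 3.2 Bandit Model with Stateful Tasks

A *history* is a sequence $h=(o_1,a_1,\dots,a_{t-1},o_t)$ with $t\le L$ and $a_i\in[K]$. A *path* is a sequence $x=(o_1,a_1,\dots,o_t,a_t)$, or the empty path $\emptyset$. We write $ha$ and $xo$ for extensions. Histories lie in a known finite set $\mathcal H$ that is closed under prefixes.

After each path $x$, a *task* either draws an observation $o$ with $xo\in\mathcal H$ or, if $x\ne\emptyset$, ends with a random outcome $R$. The $B$ tasks are arbitrary, unknown, and fixed in advance. Outcomes lie in $[0,1]$ except in Section 4.3.

The hint at $h$ is a vector $m(h)\in\mathbb R^K$. We treat the function $m$ as known, which loses nothing because an observation may contain the hint vector. The *gap* of an action is
$$
g(h,a)\triangleq\max_k m_k(h)-m_a(h).
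$$
Let $G_h$ be the sum of the gaps of the actions played from $h$ onward, and let $G$ be the sum over the whole task.

A *policy* maps histories to actions. The *follower* $\pi^\circ$ always plays the recommended action $a^\circ(h)$, the first action with gap zero. To *hand over* at $h$ is to use $\pi^\circ$ from $h$ until the task ends.

Let $J_b(\pi)\triangleq\mathbb E_b^\pi[R]$ be the value of $\pi$ in task $b$, and let $R_b$ be the learner's outcome. Given a class $\Pi$ of $N\ge2$ policies, the regret is
$$
\operatorname{Reg}_B\triangleq\max_{\pi\in\Pi}\sum_{b=1}^BJ_b(\pi)-\mathbb E\Big[\sum_{b=1}^BR_b\Big].
$$
The comparator is thus evaluated on the trajectories that it would have generated itself.

Except in Section 4.3, we take $\Pi$ to be *closed under handover*: for $\pi\in\Pi$ and $t\ge0$, the policy that follows $\pi$ for $t$ turns and then hands over is in $\Pi$. Any class can be closed by enlarging it at most $(L+1)$-fold.

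**Hint error.** Define
$$
v_b(h)\triangleq\mathbb E_b^{\pi^\circ}[R\mid h],\qquad y_b(h)\triangleq\max_\pi\mathbb E_b^\pi[R+G_h\mid h]-v_b(h),\qquad \mathrm{err}_b\triangleq\max_hy_b(h).
$$
The maxima range over all policies and all histories that can occur in task $b$. Note that $y_b\ge0$. The hints predict that a continuation trails the follower by its expected total gap, and $\mathrm{err}_b$ is the most by which a continuation beats this prediction.

Two cases illustrate the definition.

- In the additive model, with reward vectors $r_t$ and hint vectors $m_t$, we have $\mathrm{err}_b\le2\sum_t\|r_t-m_t\|_\infty$.
- Let $g^*=V^*-Q^*$ be the true gaps. Then $\mathbb E_b^\pi[R+G^*_h\mid h]=V^*(h)$ for every $\pi$, so $\mathrm{err}_b\le2\max_{h,\pi}|\mathbb E_b^\pi[G_h-G_h^*\mid h]|$.

We write $\operatorname{Reg}^*_B(\varepsilon)$ for the minimax regret over task sequences with $\mathrm{err}_b\le\varepsilon$ for every $b$.

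**Notations.** Let $(z)_+\triangleq\max\{z,0\}$. We write $\pi\sim x$ if $\pi$ selects every action on the path $x$. Logarithms are natural, and $\mathbb E_b$ denotes expectation given the interaction before task $b$.

## 4 Method

We begin with two baselines and then present the main algorithm. Next we give a sharper algorithm for small classes. Finally, a lower bound completes the characterization.

### 4.1 Task-Level EXP4 Baseline

**Proposition 1.** *The follower has regret at most $\sum_b\mathrm{err}_b$. EXP4 (Auer et al., 2002), with complete paths as arms, has regret at most $\sqrt{2K^LB\log N}$.*

The first claim follows from the definition of $\mathrm{err}_b$. The second is the usual EXP4 bound, because at most $K^L$ paths are possible once the randomness of a task is fixed.

EXP4 pays equally for every path that its policies can produce. The next algorithm earns back most of this cost on paths with large gaps.

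### 4.2 Thinned EXP4

The *weight* of a path at error level $\varepsilon$ is
$$
w_\varepsilon(x)\triangleq\prod_t\Big(1-\frac{g(h_t,a_t)}{\varepsilon}\Big)_+ .
$$
A *scenario* $\omega$ is a task whose observations and stopping decisions are deterministic. Let $X(\omega)$ be the set of complete paths generated by $\Pi$ in $\omega$, and let $x^\circ$ be the follower's path. Define
$$
Z_\varepsilon(\alpha)\triangleq\max_\omega\sum_{x\in X(\omega)\setminus\{x^\circ\}}w_\varepsilon(x)\,\mathbb I\{w_\varepsilon(x)>\alpha\},
\qquad
\Psi_B(\varepsilon)\triangleq\min_{\alpha\in[0,1]}\Big\{\varepsilon\alpha B+\sqrt{BZ_\varepsilon(\alpha)}\Big\}.
$$

The algorithm takes an error level $\varepsilon\in(0,1]$, a slack $c\in(0,1]$, and a cutoff $\alpha\in[0,1)$. Put $\bar\varepsilon=(1+c)\varepsilon$ and $w=w_{\bar\varepsilon}$. Set $Y(x)=0$ if no $\pi\in\Pi$ satisfies $\pi\sim x$. Otherwise set
$$
Y(x)=\max\Big\{w(x)\mathbb I\{w(x)>\alpha\},\ \max_{o:\,xo\in\mathcal H}\sum_aY(xoa)\Big\},
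$$
where an empty maximum is zero. Backward induction gives $Y(\emptyset)=1+Z_{\bar\varepsilon}(\alpha)$. The analysis uses only that $Y\ge0$ and
$$
\sum_aY(xoa)\le Y(x),\qquad Y(x)\ge w(x)\ \text{ if } w(x)>\alpha\text{ and }\pi\sim x\text{ for some }\pi\in\Pi. \tag{1}
$$
The remaining parameters are
$$
\eta=\sqrt{\frac{c^3\log N}{64BY(\emptyset)}},\qquad \sigma=\frac c4,\qquad \lambda=\frac{16\eta}{c^2\varepsilon}.
$$

In task $b$, the learner holds a distribution $p_b$ on $\Pi$. Let $P(x)\triangleq\sum_{\pi\sim x}p_{b,\pi}$. For paths whose gaps are all below $\varepsilon$, define two thresholds:
$$
S(x)\triangleq\frac{\lambda Y(x)+\alpha P(x)}{w(x)},\qquad T(x)\triangleq\Big(1+\frac1c\Big)S(x).
$$
The empty path is *live*, and a history $xo$ is live if $x$ is. For a live history $h$, the path $ha$ is live if $g(h,a)<\varepsilon$ and $P(ha)>S(ha)$. Otherwise it is *cut*.

**Truncated policies.** The policy $\tilde\pi$ follows $\pi$ until the first history $h$ at which the path $h\pi(h)$ is cut, and hands over there. It receives the bonus $\beta_\pi=(\varepsilon-g(h,\pi(h)))_+$, with $\beta_\pi=0$ if this never happens. Let $\tilde P(x)\triangleq\sum_{\pi:\,\tilde\pi\sim x}p_{b,\pi}$.

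**The thinned policy.** Let $U=(P-T)_+$ on live paths and $U=0$ on cut paths. Set $Q(\emptyset)=1$, and for a live history $h=xo$ set
$$
Q(ha)=Q(x)\,\frac{U(ha)}{\max\{Q(x),\sum_kU(hk)\}},
$$
with $0/0=0$. At $h$, the randomized policy $\rho_b$ plays $a$ with probability $Q(ha)/Q(x)$. It hands over with the remaining probability.

> **Algorithm 1: Thinned EXP4**
>
> Let $p_1$ be uniform on $\Pi$. For each task $b$:
>
> 1. With probability $1-\sigma$, run $\rho_b$ and set $\hat\ell_b=0$.
> 2. Otherwise, draw a policy from $p_b$ and run its truncation. Observe the path $x$ and the outcome $R_b$. For every $\pi\in\Pi$, set
> $$\hat\ell_{b,\pi}=\frac{\mathbb I\{\tilde\pi\sim x\}\,(2-R_b-\beta_\pi)}{\sigma\tilde P(x)}.$$
> 3. Update $p_{b+1,\pi}\propto p_{b,\pi}\exp(-\eta\hat\ell_{b,\pi})$.

Given $Y$, every quantity is computed along the observed path. Step 2 learns, and Step 1 pays for the learning. Handing over one unit of probability costs at most $\varepsilon$, and it saves every later gap that this probability would have incurred. The savings fund further handovers, so the removed mass can grow like $1/w$.

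**Theorem 4.1.** *For every sequence of tasks, Algorithm 1 satisfies*
$$
\operatorname{Reg}_B\le16c^{-3/2}\sqrt{B\,(1+Z_{\bar\varepsilon}(\alpha))\log N}+\frac{4\varepsilon\alpha B}{c}+2\sum_{b=1}^B(\mathrm{err}_b-\varepsilon)_+ .
$$

*Proof.* Let $d_b=(\mathrm{err}_b-\varepsilon)_+$ and $J_b^+(\pi)=\mathbb E_b^{\tilde\pi}[R+\beta_\pi]$. The estimates are nonnegative, so the standard exponential-weights inequality gives, for every $\pi^*\in\Pi$,
$$
\sum_b\big(\langle p_b,\hat\ell_b\rangle-\hat\ell_{b,\pi^*}\big)\le\frac{\log N}\eta+\frac\eta2\sum_b\langle p_b,\hat\ell_b^{\,2}\rangle .
$$
Appendix A defines a quantity $F_b\ge0$ that controls both the bonuses and the second moments. Taking expectations and applying Lemmas A.1 and A.2 yields
$$
\sum_bJ_b(\pi^*)\le\frac{\log N}\eta+\sum_b\mathbb E\Big[\sum_\pi p_{b,\pi}J_b(\tilde\pi)+\Big(\varepsilon+\frac{2\eta}{\sigma\lambda}\Big)F_b+d_b\Big]. \tag{2}
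$$
By the choice of $\lambda$, the coefficient of $F_b$ is $(1+c/2)\varepsilon$.

The learner earns $\mathbb E_b[R_b]=\sigma\sum_\pi p_{b,\pi}J_b(\tilde\pi)+(1-\sigma)J_b(\rho_b)$. Hence Lemma A.3 gives
$$
\sum_\pi p_{b,\pi}J_b(\tilde\pi)-\mathbb E_b[R_b]\le\frac{4\varepsilon}cS(\emptyset)-(1-\sigma)\bar\varepsilon F_b+d_b. \tag{3}
$$
Since $(1-c/4)(1+c)\ge1+c/2$, the negative term in (3) cancels the $F_b$ term in (2). Substituting $S(\emptyset)=\lambda Y(\emptyset)+\alpha$ leaves
$$
\operatorname{Reg}_B\le\frac{\log N}\eta+\frac{64\eta BY(\emptyset)}{c^3}+\frac{4\varepsilon\alpha B}c+2\sum_bd_b .
$$
The choice of $\eta$ completes the proof. ∎

**Remark 1.** The proof never bounds the variance of the estimator by $Z_{\bar\varepsilon}$. It shows that whenever the variance is large, the thinned policy outperforms the mixture by enough to pay for it. The last term of the theorem shows that tasks whose error exceeds $\varepsilon$ cost only twice the excess.

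### 4.3 Randomized Handover for Small Classes

When outcomes are nearly predictable, Luan et al. replace $B$ by a squared-error budget. We show that this remains possible in stateful tasks. Here $\Pi$ is any class of $N$ policies, and outcomes may be unbounded.

Suppose the learner has a *forecast* $C$: a function of the complete path whose expectation $\bar C_b$ in task $b$ is the same under all policies. Any prediction made before the first action qualifies. The predicted outcome is then $C-G$. Define
$$
D\triangleq R-C+G,\qquad V_b\triangleq\max\Big\{\mathrm{err}_b^2,\ \max_\pi\mathbb E_b^\pi[D^2]\Big\},
$$
where the inner maximum is over all policies.

In the additive model, take $C=\sum_t\max_km_{t,k}$. Then $D=\sum_t(r_{t,a_t}-m_{t,a_t})$. By Cauchy–Schwarz, $\sum_bV_b$ is at most four times the error $\sum_bL_b\sum_t\|r_t-m_t\|_\infty^2$ of Luan et al., where $L_b$ is the length of task $b$.

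Algorithm 2 uses the Tsallis distribution (Zimmert and Seldin, 2021) and abandons the sampled policy at a random gap threshold. A policy receives a bonus when its probability reaches a new low, as in the corralling methods of Agarwal et al. (2017) and Foster et al. (2020). The algorithm needs neither $B$, $L$, nor $\mathcal H$.

> **Algorithm 2: Tsallis Weights with Randomized Handover**
>
> Given $V>0$, set $\kappa=\sqrt{120V}$, $W_0=0\in\mathbb R^\Pi$, and $M_{0,\pi}=\kappa\sqrt N$. For each task $b$:
>
> 1. Let $\Gamma_{b,\pi}=W_{b-1,\pi}-z_b>0$, where $z_b$ is chosen so that $p_{b,\pi}=\kappa^2/\Gamma_{b,\pi}^2$ sums to one.
> 2. Set $s_{b,\pi}=\kappa^2/\Gamma_{b,\pi}$ and $M_{b,\pi}=\max\{M_{b-1,\pi},\Gamma_{b,\pi}\}$.
> 3. Draw $\pi_b\sim p_b$ and $\tau\sim\operatorname{Unif}[0,s_{b,\pi_b}/16]$. Follow $\pi_b$, but hand over instead of playing an action that would take the total gap above $\tau$.
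> 4. Let $\xi_b$ be $(C-R_b)/s_{b,\pi_b}$ clipped to $[-\frac12,\frac12]$. Set
> $$W_{b,\pi}=W_{b-1,\pi}+\mathbb I\{\pi=\pi_b\}\,\Gamma_{b,\pi}\frac{\xi_b}{1-\xi_b}-\frac{M_{b,\pi}-M_{b-1,\pi}}6 .$$

**Theorem 4.2.** *If $\sum_bV_b\le V$, then Algorithm 2 satisfies $\operatorname{Reg}_B\le32\sqrt{NV}$.*

The proof is in Appendix B. Theorem 4.3 of Luan et al. gives regret $\Omega(\sqrt{K\overline V})$ against $K$ constant policies on additive instances with error budget $\overline V$, whenever $B\ge K\ge2$ and $0<\overline V\le BL^2/4$. Theorem 4.2 is therefore optimal in the worst case, up to its constant.

### 4.4 Lower Bound and the Scope of Optimality

The following bound holds for each fixed policy class and hint model. Its proof is in Appendix C.

**Theorem 4.3.** *Let $0<\varepsilon\le1/4$, and suppose all gaps are at most $1/2$. If some $X(\omega)$ contains $n\ge2$ paths with $w_\varepsilon(x)\ge u>0$, then*
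$$
\operatorname{Reg}_B^*(\varepsilon)\ge\tfrac1{23}\min\big\{\varepsilon uB,\ \sqrt{nuB}\big\}. \tag{4}
$$
*Consequently, $\operatorname{Reg}_B^*(\varepsilon)\ge\Psi_B(\varepsilon)/(46\sqrt{1+\log B})$. The hard instances repeat one task with binary outcomes.*

Combining the bounds gives the main result.

**Theorem 4.4.** *Let $0<\varepsilon\le1/4$, and suppose all gaps are at most $1/2$. For every class closed under handover, every $B$, and every $c\in(0,1]$,*
$$
\frac{\Psi_B(\varepsilon)}{46\sqrt{1+\log B}}\ \le\ \operatorname{Reg}_B^*(\varepsilon)\ \le\ \frac{28\sqrt{\log N}}{c^2}\,\Psi_B\big((1+c)\varepsilon\big).
$$
*If $B\ge3$ and no gap lies in $(0.9\varepsilon,1.1\varepsilon)$, then also $\operatorname{Reg}_B^*(\varepsilon)=\mathcal O\big(\sqrt{\log N}\,\log^2B\,(1+\Psi_B(\varepsilon))\big)$.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, let $\alpha$ attain $\Psi_B(\bar\varepsilon)$. There are three cases.

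- If $\alpha\ge c/2$, the follower has regret at most $\varepsilon B\le2\varepsilon\alpha B/c$.
- If the first non-recommended action of every $\pi\in\Pi$ always has gap at least $\varepsilon$, no such policy beats the follower. The follower's regret is then zero.
- Otherwise, consider a scenario that ends right after a first non-recommended action of gap below $\varepsilon$. That path has weight $w_{\bar\varepsilon}>c/(1+c)\ge c/2>\alpha$. Thus $1+Z_{\bar\varepsilon}(\alpha)\le3Z_{\bar\varepsilon}(\alpha)/c$, and Theorem 4.1 applies, with $16\sqrt3\le28$.

For the last claim, take $c=1/(10\log B)$. A gap of at least $1.1\varepsilon$ makes both $w_\varepsilon$ and $w_{\bar\varepsilon}$ zero. For $g\le0.9\varepsilon$,
$$
\frac{1-g/\bar\varepsilon}{1-g/\varepsilon}\le1+\frac{10cg}{\bar\varepsilon}\le(1-g/\bar\varepsilon)^{-10c}.
$$
Hence $w_\varepsilon\ge w_{\bar\varepsilon}^{1+1/\log B}\ge w_{\bar\varepsilon}/e$ whenever $w_{\bar\varepsilon}\ge1/B$. It follows that $Z_{\bar\varepsilon}(\min\{1,e\alpha+1/B\})\le eZ_\varepsilon(\alpha)$ for all $\alpha$. Therefore $\Psi_B(\bar\varepsilon)\le3\Psi_B(\varepsilon)+1$. ∎

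**Remark 2.** Some dependence on $\log N$ is necessary. Let the first observation announce one of $d$ task types, and let the comparator choose a member of $\Pi$ for each type. This leaves $Z_\varepsilon$ unchanged and multiplies $\log N$ by $d$. Applying Theorem 4.3 to $d$ consecutive blocks of tasks gives regret $\tilde\Omega(\sqrt{dBZ_\varepsilon(0)})$ for large $B$.

## 5 Examples

We use the characterization to answer three questions.

### 5.1 How Much of the Exponential Cost Do Hints Remove?

Let $\Pi$ consist of all $K^L$ fixed action sequences. Suppose action 1 is always recommended and every other action has gap $\Delta<\varepsilon$. With $\theta=1-\Delta/\varepsilon$,
$$
Z_\varepsilon(\alpha)=\sum_{j\ge1:\ \theta^j>\alpha}\binom Lj\big((K-1)\theta\big)^j .
$$
For large $B$, this gives
$$
\Psi_B(\varepsilon)=\sqrt{B\big((1+(K-1)\theta)^L-1\big)}.
$$
The hints replace the branching factor $K$ by $1+(K-1)(1-\Delta/\varepsilon)$.

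### 5.2 Is Pruning Enough?

Take $\Delta=\varepsilon/2$ in the example above. Apart from the follower's path, only $L(K-1)$ paths have total gap below $\varepsilon$. Nevertheless, no polynomial number of tasks suffices.

**Corollary 5.1.** *Let $0<\delta<\varepsilon\le1/4$, and let every task have error at most $\varepsilon$.*

*(a) Suppose every non-recommended action has gap at least $\varepsilon/2$. For any $\Pi$, average regret $\delta$ is achievable once*
$$
B\ge1024\,(KL)^{\lceil\log_{4/3}(8\varepsilon/\delta)\rceil}\,\delta^{-2}\log N .
$$
*(b) In the example with $\Delta=\varepsilon/2$, for $1\le j\le L$, average regret below $2^{-j}\varepsilon/23$ requires $B>\binom Lj(K-1)^j$.*

*Proof.* For (a), use Theorem 4.1 with $c=1$ and $\alpha=\delta/(8\varepsilon)$. Each non-recommended action multiplies $w_{\bar\varepsilon}$ by at most $3/4$. A path of weight above $\alpha$ therefore has at most $i=\lceil\log_{4/3}(1/\alpha)\rceil$ such actions, and a scenario has at most $(KL)^i$ such paths. For (b), apply (4) with $u=2^{-j}$ and $n\ge\binom Lj(K-1)^j$. If $B\le n$, the minimum in (4) equals $\varepsilon uB$. ∎

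For small $\delta/\varepsilon$ with $\log(\varepsilon/\delta)\le\sqrt L$, the dependence on $KL$ is thus $(KL)^{\Theta(\log(\varepsilon/\delta))}$. The construction in Appendix C also gives a task in which one path of total gap $3\varepsilon/2$ beats every other path by at least $\varepsilon/8$. A learner that discards all paths of total gap above $\varepsilon$ has linear regret on it.

### 5.3 Must the Learner Know Where the Hints Are Ambiguous?

It need not. Let $\zeta(h)=\sum_k(1-g(h,k)/\bar\varepsilon)_+$, and suppose only that $\prod_t\zeta(h_t)\le\bar Z$ on every path. Then
$$
Y(x)=\frac{\bar Z\,w(x)}{\prod_t\zeta(h_t)}
$$
satisfies (1) and can be computed online. With this $Y$ and $\alpha=0$, Algorithm 1 has regret at most $16c^{-3/2}\sqrt{\bar ZB\log N}$ on tasks of error at most $\varepsilon$. It takes $\mathcal O(N+K)$ time per turn and needs neither $\mathcal H$ nor $L$.

## 6 Conclusion

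In stateful tasks with outcome feedback, the value of turn-level hints is measured by a weighted count of trajectories, in which an action of gap $g$ contributes the factor $(1-g/\varepsilon)_+$. For small classes, the $\sqrt{NV}$ rate of the additive model survives arbitrary dependence on the history. Our guarantees require an error level or budget as input, and both algorithms enumerate the policy class. We have not determined the price of adapting to an unknown error, nor the exact logarithmic factors in Theorem 4.4.

## Appendix A: Auxiliary Lemmas for Theorem 4.1

Fix task $b$ and condition on the earlier tasks. We drop the index $b$, so that $d=(\mathrm{err}_b-\varepsilon)_+$.

Let $\mu(h)$ be the probability that the task produces the observations in $h$ when the actions in $h$ are played. Let $\mu^\dagger(x)$ be the corresponding probability that it produces the observations in $x$ and then ends. For every action $a$,
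$$
\mu(h)=\mu^\dagger(ha)+\sum_o\mu(hao),\qquad\text{and}\qquad\sum_o\mu(o)=1. \tag{5}
$$

At a live history $h=xo$, write $g_a=g(h,a)$ and $\theta_a=1-g_a/\bar\varepsilon$. Let $\mathcal L(h)$ be the set of actions for which $ha$ is live. Let $\mathcal C(h)$ be the set of actions with $g_a<\varepsilon$ for which $ha$ is cut. Since $\sum_aP(ha)=P(x)$ and $w(ha)=\theta_aw(x)$ for these actions, (1) gives
$$
\sum_{a\in\mathcal L(h)\cup\mathcal C(h)}\theta_aS(ha)\le S(x). \tag{6}
$$
The same inequality holds for $T$. Define
$$
F\triangleq\sum_{x\text{ live}}\mu^\dagger(x)S(x)+\sum_{h\text{ live}}\mu(h)\sum_{a\in\mathcal C(h)}\theta_aS(ha).
$$

We first show that the bonuses compensate for truncation and that $F$ bounds their cost.

**Lemma A.1.** *For every $\pi\in\Pi$, we have $J(\pi)\le J^+(\pi)+d$. Moreover, $\sum_\pi p_\pi\big(J^+(\pi)-J(\tilde\pi)\big)\le\varepsilon F$.*

*Proof.* The policies $\pi$ and $\tilde\pi$ agree until the handover history $h$. There,
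$$
\mathbb E^\pi[R\mid h]\le v(h)+\mathrm{err}_b-g(h,\pi(h))\le v(h)+\beta_\pi+d.
$$
This proves the first claim. The average bonus equals $\sum_{h\text{ live}}\mu(h)\sum_{a\in\mathcal C(h)}P(ha)(\varepsilon-g_a)$. For $a\in\mathcal C(h)$, we have $P(ha)\le S(ha)$ and $\varepsilon-g_a\le\varepsilon\theta_a$, which proves the second. ∎

The same quantity bounds the second moment of the estimator.

**Lemma A.2.** *We have $\mathbb E_b[\hat\ell_\pi]=2-J^+(\pi)$ and $\mathbb E_b\langle p,\hat\ell^{\,2}\rangle\le4F/(\sigma\lambda)$.*

*Proof.* Step 2 is executed and produces $x$ with probability $\sigma\tilde P(x)\mu^\dagger(x)$. Also, $\tilde P(x)>0$ whenever $\tilde\pi\sim x$. This gives the mean. Since $0\le2-R-\beta_\pi\le2$, it also gives
$$
\mathbb E_b\langle p,\hat\ell^{\,2}\rangle\le\frac4\sigma\sum_{x:\,\tilde P(x)>0}\mu^\dagger(x).
$$
It remains to bound the last sum by $F/\lambda$.

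A truncated policy stays on live paths until it hands over, and plays recommended actions afterwards. So a complete path with $\tilde P(x)>0$ is of one of two kinds. Either it is live, or it has a cut prefix $ha^\circ(h)$ followed only by recommended actions. By (5), the paths of the second kind with a given $h$ have total $\mu^\dagger$-mass at most $\mu(h)$.

If $x\ne\emptyset$ is live, then $P(x)>S(x)\ge\alpha P(x)/w(x)$. Hence $P(x)>0$ and $w(x)>\alpha$, and both facts also hold for $x=\emptyset$. By (1), $S(x)\ge\lambda$.

If $h=xo$ is live, closure under handover shows that some policy in $\Pi$ is consistent with $ha^\circ(h)$. This path has weight $w(x)>\alpha$, so $S(ha^\circ(h))\ge\lambda$. If it is cut, then $a^\circ(h)\in\mathcal C(h)$ and $\theta_{a^\circ(h)}=1$.

Thus the two sums in $F$ are at least $\lambda$ times the masses of the two kinds of paths. ∎

The central lemma shows that thinning earns $\bar\varepsilon F$ at a fixed cost.

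**Lemma A.3.** *The thinned policy satisfies*
$$
\sum_\pi p_\pi J(\tilde\pi)-J(\rho)\le\frac{4\varepsilon}cS(\emptyset)-\bar\varepsilon F+d .
$$

*Proof.* On live paths, put $\nu=P-Q$ and $n=\min\{P,T\}$. Then $\nu(\emptyset)=0$. On nonempty live paths, $Q\le U=P-n$, so $\nu\ge n\ge S$.

*Step 1: comparing values.* Let $h'$ be the history that follows $(h,a)$, and read $v(h')=R$ and $y(h')=0$ if the task ends. Define $A(h,a)=\mathbb E[v(h')\mid h,a]-v(h)$. Playing $a$ and then continuing optimally in the definition of $y$ shows that
$$
A(h,a)\le y(h)-g_a-\mathbb E[y(h')\mid h,a]. \tag{7}
$$
By telescoping, the value of any policy is $J(\pi^\circ)$ plus its expected sum of $A$ (Kakade and Langford, 2002). Recommended actions have $A=0$, so only actions played before handover contribute. Therefore
$$
\begin{aligned}
\sum_\pi p_\pi J(\tilde\pi)-J(\rho)&=\sum_{h\text{ live}}\mu(h)\sum_{a\in\mathcal L(h)}\nu(ha)A(h,a)\\
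&\le\sum_{h=xo\text{ live}}\mu(h)\Big[y(h)\Big(\sum_{a\in\mathcal L(h)}\nu(ha)-\nu(x)\Big)-\sum_{a\in\mathcal L(h)}g_a\nu(ha)\Big].
\end{aligned}
$$
The inequality applies (7) and collects the coefficient of each $y(h)$.

Define
$$
I(h)=\Big(\sum_{a\in\mathcal L(h)}\nu(ha)-\nu(x)\Big)_+,\qquad H(h)=Q(x)-\sum_aQ(ha)\ge0.
$$
Since $\sum_aP(ha)=P(x)$, we have $I(h)\le H(h)$. Moreover, $\sum_h\mu(h)H(h)\le1$, because this sum is the probability that $\rho$ hands over. Using $0\le y(h)\le\varepsilon+d$ and $\nu\ge n$, we obtain
$$
\sum_\pi p_\pi J(\tilde\pi)-J(\rho)\le d+\sum_{h\text{ live}}\mu(h)\Big[\varepsilon I(h)-\sum_{a\in\mathcal L(h)}g_an(ha)\Big]. \tag{8}
$$

*Step 2: bounding the newly removed mass.* We claim that
$$
I(h)\le\sum_{a\in\mathcal L(h)}\big(n(ha)-\theta_aT(ha)\big)_++T(\emptyset)\,\mathbb I\{x=\emptyset\}. \tag{9}
$$
Suppose $I(h)>0$. Then $H(h)>0$, so $Q(ha)=U(ha)$ and $\nu(ha)=n(ha)$ for all $a\in\mathcal L(h)$. By (6) for $T$, and since $\sum_{a\in\mathcal L(h)}n(ha)\le P(x)$,
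$$
\sum_{a\in\mathcal L(h)}\min\{n(ha),\theta_aT(ha)\}\le n(x)\le\nu(x)+T(\emptyset)\,\mathbb I\{x=\emptyset\}.
$$
Subtracting from $\sum_{a\in\mathcal L(h)}n(ha)$ proves (9).

Now fix $a\in\mathcal L(h)$ and omit the argument $ha$. We have $\varepsilon(1-\theta_a)T=g_aT/(1+c)=g_a(T-S)$. Since $g_a<\varepsilon$ and $n\le T$,
$$
\varepsilon(n-\theta_aT)=g_a(T-S)-\varepsilon(T-n)\le g_a(n-S).
$$
The right side is nonnegative, so it also bounds the positive part of the left side. By (9), the bracket in (8) is therefore at most
$$
\varepsilon T(\emptyset)\,\mathbb I\{x=\emptyset\}-\sum_{a\in\mathcal L(h)}g_aS(ha).
$$

*Step 3: telescoping.* Since $g_a=\bar\varepsilon(1-\theta_a)$, inequality (6) gives
$$
-\sum_{a\in\mathcal L(h)}g_aS(ha)\le\bar\varepsilon\Big[S(x)-\sum_{a\in\mathcal L(h)}S(ha)-\sum_{a\in\mathcal C(h)}\theta_aS(ha)\Big].
$$
Multiply by $\mu(h)$ and sum over live histories. By (5), $S(\emptyset)$ receives coefficient $1$ inside the bracket, and each other live $S(x)$ receives coefficient $-\mu^\dagger(x)$. The sum is thus $\bar\varepsilon(S(\emptyset)-F)$. Finally,
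$$
\varepsilon T(\emptyset)+\bar\varepsilon S(\emptyset)=\frac{(1+c)^2}{c}\,\varepsilon S(\emptyset)\le\frac{4\varepsilon}{c}S(\emptyset).
$$
Substituting into (8) proves the lemma. ∎

## Appendix B: Proof of Theorem 4.2

We first show that a random handover pays for the second moment of the loss.

**Lemma B.1.** *Fix task $b$, a policy $\pi$, and $s>0$. Run $\pi$ with the handover rule of Algorithm 2 and $\tau\sim\operatorname{Unif}[0,s/16]$. Then $\ell=C-R$ satisfies*
$$
\mathbb E\Big[\ell+\frac{2\ell^2}s\Big]\le\bar C_b-J_b(\pi)+\frac{20V_b}s,\qquad\mathbb E\big[(\ell-s/2)_+\big]\le\frac{V_b}s .
$$

*Proof.* Let $\Lambda=s/16$. Let $G$ be the total gap of an uninterrupted run of $\pi$, and put $\bar G=\min\{G,\Lambda\}$. For fixed $\tau$, this run reaches a handover history $h$ exactly when $G>\tau$, and then $G_h\ge G-\tau$. Handing over at $h$ changes the expected outcome by at least $\mathbb E_b^\pi[G_h\mid h]-\mathrm{err}_b$. Averaging over $\tau$,
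$$
\begin{aligned}
\mathbb E[R]-J_b(\pi)&\ge\frac1\Lambda\,\mathbb E_b^\pi\int_0^{\bar G}(\bar G-\tau-\mathrm{err}_b)\,d\tau\\
&=\frac1\Lambda\,\mathbb E_b^\pi\Big[\frac{\bar G^2}2-\mathrm{err}_b\bar G\Big]\ \ge\ \frac{4\,\mathbb E_b^\pi[\bar G^2]-16V_b}s .
\end{aligned}
$$
The last step uses $\mathrm{err}_b\bar G\le\bar G^2/4+\mathrm{err}_b^2$.

Couple the two runs until the handover. The interrupted run has total gap $\tilde G\le\bar G$, and $\ell=\tilde G-D$. Hence $2\mathbb E[\ell^2]/s\le(4\mathbb E_b^\pi[\bar G^2]+4V_b)/s$. Together with $\mathbb E[\ell]=\bar C_b-\mathbb E[R]$, this gives the first claim. The second follows from $(\ell-s/2)_+\le(|D|-s/4)_+\le D^2/s$. ∎

*Proof of Theorem 4.2.* Define the potential
$$
\Phi(W)=\max_{z<\min_\pi W_\pi}\Big\{z-\sum_\pi\frac{\kappa^2}{W_\pi-z}\Big\}.
$$
Its maximizer at $W_{b-1}$ is $z_b$. Also, $\Phi(0)=-2\kappa\sqrt N$ and $\Phi(W)\le\min_\pi W_\pi$.

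Let $\Delta M_{b,\pi}=M_{b,\pi}-M_{b-1,\pi}\in[0,\Gamma_{b,\pi}]$, and write $W_{b,\pi}-W_{b-1,\pi}=\Gamma_{b,\pi}q_\pi$. Then $q_\pi\ge-\frac13-\frac16=-\frac12$, so $z_b$ remains feasible at $W_b$. The map $q\mapsto q/(1+q)$ sends $\xi/(1-\xi)$ to $\xi$ and has slope at most $4$ on $[-\frac12,\infty)$. Therefore
$$
\Phi(W_b)-\Phi(W_{b-1})\ge\sum_\pi s_{b,\pi}\frac{q_\pi}{1+q_\pi}\ge s_{b,\pi_b}\xi_b-\frac23\sum_\pi\frac{\kappa^2\Delta M_{b,\pi}}{\Gamma_{b,\pi}^2}.
$$
If $\Delta M_{b,\pi}>0$, then $\Gamma_{b,\pi}=M_{b,\pi}$. Thus $\sum_b\Delta M_{b,\pi}/\Gamma_{b,\pi}^2\le1/M_{0,\pi}$, and the subtracted terms total at most $\frac23\kappa\sqrt N$.

With $\ell_b=C-R_b$, we have $s_{b,\pi_b}\xi_b\ge\ell_b-(\ell_b-s_{b,\pi_b}/2)_+$. Since $s_{b,\pi}=\kappa\sqrt{p_{b,\pi}}$, Cauchy–Schwarz gives $\sum_\pi p_{b,\pi}/s_{b,\pi}\le\sqrt N/\kappa$. Summing over tasks and applying the second part of Lemma B.1 gives, for every $\pi\in\Pi$,
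$$
\sum_b\big(\bar C_b-\mathbb E[R_b]\big)\le\mathbb E[W_{B,\pi}]+\frac83\kappa\sqrt N+\frac{V\sqrt N}\kappa . \tag{10}
$$

It remains to bound $W_{B,\pi}$. If $\xi$ is a real number $r$ clipped to $[-\frac12,\frac12]$, then $\xi/(1-\xi)\le r+2r^2$. We also have $p_{b,\pi}\Gamma_{b,\pi}=s_{b,\pi}$ and $1/s_{b,\pi}\le M_{B,\pi}/\kappa^2$. The first part of Lemma B.1 now yields
$$
\mathbb E[W_{B,\pi}]\le\sum_b\big(\bar C_b-J_b(\pi)\big)+\Big(\frac{20V}{\kappa^2}-\frac16\Big)\mathbb E[M_{B,\pi}]+\frac{\kappa\sqrt N}6 .
$$
The middle term vanishes because $\kappa^2=120V$. Substituting into (10),
$$
\operatorname{Reg}_B\le\Big(\frac83+\frac16+\frac1{120}\Big)\sqrt{120NV}\le32\sqrt{NV}.
$$
∎

## Appendix C: Proof of Theorem 4.3

*Proof.* Write $w=w_\varepsilon$, and let $\mathcal S\subseteq X(\omega)$ be the given set of $n$ paths. Fix $0<\delta\le\varepsilon u$.

*Construction.* The null task follows $\omega$, except that after an action of gap $g$ it *aborts* with probability $\min\{1,g/\varepsilon\}$. Outcomes are Bernoulli. Their mean is $\frac12-(g-\varepsilon)_+$ upon such an abort, and $\frac12$ upon completing a path of $\omega$ without aborting.

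For $s\in\mathcal S$, task $s$ differs in one respect: completing $s$ without aborting has mean $\frac12+\delta/w(s)\le\frac12+\varepsilon$. Instance $s$ repeats this task $B$ times.

*Hint error.* We claim that $\mathbb E^\pi[R+G_h\mid h]\in[\frac12,\frac12+\varepsilon]$ for every $\pi$ and $h$, in each of these tasks. Use backward induction, and let $g$ be the gap of the action played at $h$.

- If $g\ge\varepsilon$, the task aborts and the expectation is $\frac12+\varepsilon$.
- Otherwise it is $\frac12+g+(1-g/\varepsilon)z$ for some $z\in[0,\varepsilon]$, which lies in the interval.

Hence every task has error at most $\varepsilon$.

*Regret.* Within a task, the learner learns nothing except whether the task has aborted. We may therefore draw its randomness in advance and regard it as planning a complete path of $\omega$. A planned path $x$ is completed without aborting with probability $w(x)$.

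In task $s$, planning $s$ earns exactly $\frac12+\delta$, and some policy in $\Pi$ does so. Every other plan earns at most $\frac12$. If $N_s$ counts the tasks in which $s$ is planned, the regret on instance $s$ is at least $\delta(B-\mathbb E_s[N_s])$.

We may tell the learner whether each task aborted, since this only helps it. Let $\mathbb P_0$ and $\mathbb P_s$ be the laws of the interaction under the null instance and instance $s$. For $0\le\gamma\le\frac14$, the relative entropy of $\mathrm{Ber}(\frac12)$ with respect to $\mathrm{Ber}(\frac12+\gamma)$ is at most $4\gamma^2$. The chain rule gives
$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_s)\le\mathbb E_0[N_s]\,w(s)\,\frac{4\delta^2}{w(s)^2}\le\frac{4\delta^2}u\,\mathbb E_0[N_s].
$$
Since $\sum_sN_s\le B$, Pinsker's inequality and Cauchy–Schwarz yield
$$
\frac1n\sum_{s\in\mathcal S}\mathbb E_s[N_s]\le\frac Bn+B\sqrt{\frac{2\delta^2B}{nu}} .
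$$
Choose $\delta=\min\{\varepsilon u,\sqrt{nu/(32B)}\}$. The right side is then at most $3B/4$, so some instance has regret at least $\delta B/4$. Since $4\sqrt{32}\le23$, this proves (4).

*From counts to $\Psi_B$.* Let $r=23\operatorname{Reg}_B^*(\varepsilon)$. It is nonnegative because the follower is optimal in the null task. If $r\ge\varepsilon B$, taking $\alpha=1$ gives $\Psi_B(\varepsilon)\le r$.

Otherwise, put $\alpha=r/(\varepsilon B)$ and fix a scenario $\omega$. List the weights in $X(\omega)\setminus\{x^\circ\}$ that exceed $\alpha$ as $w_1\ge w_2\ge\cdots$. Apply (4) with $u=w_j$ to the first $j$ paths together with $x^\circ$. Since $\varepsilon w_jB>r$, we must have $\sqrt{jw_jB}\le r$, that is, $w_j\le r^2/(jB)$.

Combined with $w_j>\alpha$, this forces $j<\varepsilon r\le B$. Summing over $j$ gives $Z_\varepsilon(\alpha)\le r^2(1+\log B)/B$. Therefore
$$
\Psi_B(\varepsilon)\le r+r\sqrt{1+\log B}\le46\sqrt{1+\log B}\,\operatorname{Reg}_B^*(\varepsilon).
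$$
∎
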